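# A Direct Proof of the Existence of Bounded Lagrange Multipliers for an Elliptic Control Problem with Mixed Control-State Constraints

Claude

*Autonomous unpublished manuscript*

**Summary.** A semilinear elliptic control problem in dimension two or three, with a monotone $C^2$-nonlinearity and constraints $y_a\le\lambda u+y\le y_b$, $\lambda\neq0$, is studied. Meyer and Tröltzsch proved that its local solutions have bounded Lagrange multipliers under a regularity assumption that is automatic for $\lambda>0$. A short proof of their theorem is given under the same assumption. The multipliers are read off from one linear equation, and complementarity follows from one curve of feasible points. The identity used for this also yields their second-order sufficient conditions.

**Key words:** Semilinear elliptic equation, mixed control-state constraints, bounded Lagrange multipliers, necessary conditions, sufficient conditions

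**AMS subject classifications.** 49K20, 35J61

## 1 Introduction

The subject of this note is the optimal control problem

$$
(\mathrm P)\quad\left\{\begin{array}{ll}
\text{minimize}\;\; J(y,u):=\dfrac12\displaystyle\int_\Omega (y-y_d)^2\,dx+\dfrac\kappa2\int_\Omega u^2\,dx &\\[3mm]
\text{subject to}\;\; -\Delta y+d(y)=u\ \text{ in }\Omega,\qquad \partial_\nu y+y=0\ \text{ on }\Gamma &\quad(1)\\[2mm]
\text{and}\;\; y_a\le\lambda u+y\le y_b\ \text{ a.e. in }\Omega. &\quad(2)
\end{array}\right.
$$

Here $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded Lipschitz domain with boundary $\Gamma$, and $d\in C^2(\mathbb R)$ is nondecreasing. The other data are $\kappa>0$, $\lambda\ne0$, $y_d\in L^2(\Omega)$, and $y_a,y_b\in L^\infty(\Omega)$ with $y_a\le y_b$. In particular, $\lambda$ may be negative, and the bounds may coincide on a set of positive measure.

For pure state constraints, one has to expect multipliers that are measures, see Casas [3]. For mixed constraints, multipliers that are functions were obtained by duality in Tröltzsch [11] and Rösch and Tröltzsch [9], and by the Yosida–Hewitt theorem in [10]. The closest work is that of Meyer and Tröltzsch [5]. Their main result, [5, Theorem 3], provides multipliers in $L^\infty(\Omega)$ for (P) under the standing assumption (R) recalled in Section 3. Their proof starts from the differentiability of the control-to-state operator $G$ and inverts $u\mapsto\lambda u+G(u)$ by the implicit function theorem. The optimality conditions of the resulting box-constrained problem are then transformed back by means of two adjoint states.

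Other routes are known. One can verify a constraint qualification for $\lambda u+G(u)$ and apply an abstract multiplier rule such as that of Zowe and Kurcyusz [14]; see Nhu et al. [7] for a related problem. The work then lies in the differentiability of $G$ and in the stability and separation theorems behind that rule. For $\lambda>0$, one can also eliminate $u$ in favor of $\lambda u+y$ and appeal to the control theory of monotone equations, cf. Neitzel and Tröltzsch [6] for this substitution in the parabolic case. For $\lambda<0$, the new equation need not be monotone. Vexler [13] recently treated nonmonotone Dirichlet problems with constant control bounds by penalization and unique continuation, assuming an inactive set of positive measure.

Our proof runs in the opposite order to that of [5]. The two equations of the optimality system are linear in the adjoint state and the multiplier, and under (R) they can be solved without using optimality. Only complementarity remains, and *the complementarity gap is the rate at which $J$ decreases along one feasible curve*. The tools are the regularity of the linear Robin problem, the Fredholm alternative, and one application of the contraction principle. We need no solution theory for the semilinear equation, no derivative of $G$, no transformed or penalized problem, and no multiplier rule.

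The ingredients themselves are known. Varying $\lambda u+y$ is the idea of [5], and an operator of the same type as $L$ below is used in [7] to verify the constraint qualification. Exact expansions like Lemma 2 were used by Ahmad Ali, Deckelnick and Hinze [1] to certify global minima. The contraction is the classical one behind the inverse function theorem, needed here for a single direction.

Section 3 contains the proof. Section 4 derives the second-order result [5, Theorem 5] from the same expansion, and Section 5 shows that (R) cannot be omitted from the multiplier theorem.

*Remark 1.* The variant $-\Delta y+y+d(y)=u$, $\partial_\nu y=0$, which is also considered in [5], requires only one change: the boundary integral in the form $a$ below is replaced by $\int_\Omega y\varphi\,dx$.

## 2 Standard linear results

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega)$. Moreover, $s_\pm:=\max(\pm s,0)$ and $Y:=H^1(\Omega)\cap C(\bar\Omega)$. The form

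$$
a(y,\varphi):=\int_\Omega\nabla y\cdot\nabla\varphi\,dx+\int_\Gamma y\varphi\,ds
$$

is symmetric and coercive on $H^1(\Omega)$. For $y\in H^1(\Omega)$ and $f\in L^2(\Omega)$, we write $Ay=f$ if $a(y,\varphi)=(f,\varphi)$ for all $\varphi\in H^1(\Omega)$. This defines a symmetric operator $A$ in $L^2(\Omega)$, whose domain we call $D$. The following result is classical, see Nittka [8] or [12, Theorem 4.7].

**Theorem 1.** *The operator $A:D\to L^2(\Omega)$ is bijective, $D\subset Y$, and there is a constant $c=c(\Omega)$ with*

$$
\|A^{-1}f\|_{H^1(\Omega)}+\|A^{-1}f\|_\infty\le c\,\|f\|\qquad\text{for all }f\in L^2(\Omega).\tag{3}
$$

By Rellich's theorem, $A^{-1}$ is therefore compact in $L^2(\Omega)$.

A pair $(y,u)\in Y\times L^2(\Omega)$ is *feasible* if it solves (1) weakly and satisfies (2). Since $d(y)$ is bounded, (1) means that $y\in D$ and $Ay+d(y)=u$. A feasible pair $(\bar y,\bar u)$ is *locally optimal* if $J(\bar y,\bar u)\le J(y,u)$ for all feasible pairs with $\|u-\bar u\|_\infty$ sufficiently small. Every local solution in the $L^2$-sense of [5] has this property.

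## 3 First-order conditions – bounded multipliers

Fix a feasible pair $(\bar y,\bar u)$ and put

$$
\bar v:=\lambda\bar u+\bar y,\qquad B:=A+d'(\bar y),\qquad L:=\lambda B+I,
$$

$$
r(z):=d(\bar y+z)-d(\bar y)-d'(\bar y)z .
$$

The operators $B$ and $L$ are symmetric with domain $D$. A pair $(\bar y+z,\bar u+h)$ solves (1) if and only if

$$
z\in D\quad\text{and}\quad h=Bz+r(z).\tag{4}
$$

Let $K$ be the maximum of $|d''(s)|$ for $|s|\le\|\bar y\|_\infty+1$. Integrating $|d'(\bar y+s)-d'(\bar y)|\le K|s|$ gives the pointwise estimate

$$
|r(z_1)-r(z_2)|\le K\rho\,|z_1-z_2|\qquad\text{if }|z_1|,|z_2|\le\rho\le1.\tag{5}
$$

The regularity assumption reads as follows.

**(R)** The equation $Lw=0$ has no solution $w\in D$ other than $w=0$.

In [5], it is required that $\lambda h+G'(\bar u)h=0$ only for $h=0$, where $w=G'(\bar u)h$ is the solution of $Bw=h$. This is the same condition, because the solutions correspond to each other through $h=Bw$, $w=-\lambda h$. It holds for every $\lambda>0$, since then $(Lw,w)\ge\|w\|^2$.

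**Lemma 1.** *Under* (R)*, $L:D\to L^2(\Omega)$ is bijective, and there is a constant $M$ with $\|L^{-1}f\|_\infty\le M\|f\|_\infty$ for all $f\in L^\infty(\Omega)$.*

*Proof:* We have $L=\big(\lambda I+(\lambda d'(\bar y)+1)A^{-1}\big)A$. The first factor is a compact perturbation of $\lambda I$ in $L^2(\Omega)$, and it is injective by (R). By the Fredholm alternative, it has a bounded inverse. Now apply (3). $\square$

With $\mu:=\mu_b-\mu_a$, the optimality system consists of the adjoint equation, the gradient equation, and the complementarity conditions:

$$
Bp=\bar y-y_d+\mu,\tag{6}
$$

$$
\kappa\bar u+p+\lambda\mu=0,\tag{7}
$$

$$
(\mu_a,\bar v-y_a)=(\mu_b,y_b-\bar v)=0.\tag{8}
$$

These are equations (20)–(22) of [5]. The boundary condition $\partial_\nu p+p=0$ is contained in $p\in D$.

**Lemma 2.** *Let $p\in D$ and $\mu\in L^2(\Omega)$ satisfy* (6) *and* (7)*. Then every feasible pair $(y,u)=(\bar y+z,\bar u+h)$ satisfies*

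$$
J(y,u)-J(\bar y,\bar u)=-(\mu,\lambda h+z)+\frac12\|z\|^2+\frac\kappa2\|h\|^2-(p,r(z)).\tag{9}
$$

*Proof:* Expand the squares in $J$. By (6), (7) and the symmetry of $B$, the linear terms are

$$
(\bar y-y_d,z)+\kappa(\bar u,h)=(Bp-\mu,z)-(p+\lambda\mu,h)=(p,Bz-h)-(\mu,\lambda h+z),
$$

and $Bz-h=-r(z)$ by (4). $\square$

We can now prove the main result, which is [5, Theorem 3].

**Theorem 2.** *Let $(\bar y,\bar u)$ be locally optimal for* (P) *and satisfy* (R)*. Then* (6)–(8) *hold with some $p\in D\subset H^1(\Omega)\cap C(\bar\Omega)$ and nonnegative $\mu_a,\mu_b\in L^\infty(\Omega)$.*

*Proof:* *(i) The multipliers:* Define

$$
p:=L^{-1}\big(\lambda(\bar y-y_d)-\kappa\bar u\big),\qquad \mu:=-\frac{\kappa\bar u+p}{\lambda},\qquad \mu_a:=\mu_-,\qquad\mu_b:=\mu_+ .\tag{10}
$$

Then (7) holds, and so does (6), because $\lambda Bp=Lp-p=\lambda(\bar y-y_d+\mu)$. Both $p$ and $\bar u=(\bar v-\bar y)/\lambda$ are bounded, hence $\mu_a,\mu_b\in L^\infty(\Omega)$.

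Set $g:=y_b-\bar v$ where $\mu>0$ and $g:=y_a-\bar v$ elsewhere. Then $g\in L^\infty(\Omega)$, and

$$
(\mu,g)=(\mu_a,\bar v-y_a)+(\mu_b,y_b-\bar v)
$$

is a sum of two nonnegative terms. To obtain (8), it suffices to show $(\mu,g)\le0$.

*(ii) A feasible curve:* Let $t\in(0,1]$ be so small that $\rho:=2M\|g\|_\infty\,t$ satisfies $\rho\le1$ and $|\lambda|MK\rho\le\frac12$. On the closed ball $\|z\|_\infty\le\rho$ of $C(\bar\Omega)$, consider the mapping

$$
z\mapsto L^{-1}\big(tg-\lambda r(z)\big).
$$

By Lemma 1 and (5), it has Lipschitz constant at most $\frac12$, and the image of $0$ has norm at most $\rho/2$. Hence it maps the ball into itself and has a fixed point $z$, which lies in $D$. With $h:=Bz+r(z)$, the pair $(y,u):=(\bar y+z,\bar u+h)$ solves (1) by (4), and

$$
\lambda h+z=Lz+\lambda r(z)=tg .
$$

Thus $\lambda u+y=\bar v+tg$ lies between $y_a$ and $y_b$, so $(y,u)$ is feasible.

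*(iii) Complementarity:* As $t\downarrow0$, the functions $z$ and $h=(tg-z)/\lambda$ are $O(t)$ in $L^\infty(\Omega)$, and $\|r(z)\|_\infty\le K\rho^2=O(t^2)$. Local optimality and (9) give

$$
0\le J(y,u)-J(\bar y,\bar u)=-t\,(\mu,g)+O(t^2).
$$

Therefore $(\mu,g)\le0$. $\square$

## 4 Second-order sufficient conditions

In this section, (R) is not assumed. Let $(\bar y,\bar u)$ be feasible, and let (6)–(8) hold with $p\in D$ and nonnegative $\mu_a,\mu_b\in L^2(\Omega)$. We apply the usual weak compactness argument directly to (9). For this argument, see Bonnans [2] and Casas and Tröltzsch [4]. A sufficient condition that needs no invertibility assumption is also given in [13].

**Definition 1.** *The critical cone $C$ consists of all $(w,h)\in D\times L^2(\Omega)$ with $Bw=h$ for which $k:=\lambda h+w$ satisfies, almost everywhere,*

$$
k\ge0\ \text{ where }\bar v=y_a,\qquad k\le0\ \text{ where }\bar v=y_b,\tag{11}
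$$

*and $k=0$ where $\mu_a+\mu_b>0$.*

By (8), $\mu_a$ vanishes where $\bar v>y_a$, and $\mu_b$ vanishes where $\bar v<y_b$. Consequently,

$$
-(\mu,k)=(\mu_a+\mu_b,|k|)\ge0\qquad\text{for all }k\in L^2(\Omega)\text{ satisfying (11)}.\tag{12}
$$

The second derivative of the Lagrange function is the quadratic form

$$
Q(w,h):=\kappa\|h\|^2+\int_\Omega\big(1-d''(\bar y)p\big)w^2\,dx .
$$

**Lemma 3.** *If $(\bar y+z,\bar u+h)$ is feasible, then $\|z\|_\infty\le c\,\|h\|$.*

*Proof:* Let $\zeta:=A^{-1}|h|$. Testing with $\zeta_-$ shows that $\zeta\ge0$. For either sign, put $\varphi:=(\pm z-\zeta)_+$. Since $\pm z>0$ where $\varphi>0$, the monotonicity of $d$ yields

$$
a(\varphi,\varphi)=a(\pm z-\zeta,\varphi)=(\pm h-|h|,\varphi)\mp\big(d(\bar y+z)-d(\bar y),\varphi\big)\le0 .
$$

Hence $|z|\le\zeta$, and (3) applies. $\square$

**Theorem 3.** *Let $(\bar y,\bar u)$ be feasible and satisfy* (6)–(8) *as above. If $Q>0$ on $C\setminus\{0\}$, then there are $\varepsilon,\sigma>0$ such that*

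$$
J(y,u)\ge J(\bar y,\bar u)+\sigma\|u-\bar u\|^2
$$

*for all feasible $(y,u)$ with $\|u-\bar u\|\le\varepsilon$.*

*Proof:* Otherwise there are feasible pairs $(y_n,u_n)$ with

$$
\rho_n:=\|u_n-\bar u\|\to0,\qquad J(y_n,u_n)-J(\bar y,\bar u)<\rho_n^2/n .
$$

By Lemma 3, $\rho_n>0$, and the functions $w_n:=(y_n-\bar y)/\rho_n$ and $h_n:=(u_n-\bar u)/\rho_n$ satisfy $\|w_n\|_\infty\le c$ and $\|h_n\|=1$. Taylor's formula gives

$$
r(\rho_nw_n)=\tfrac12\rho_n^2\big(d''(\bar y)w_n^2+o(1)\big)\quad\text{uniformly in }\Omega.\tag{13}
$$

By (4), $Aw_n=h_n-d'(\bar y)w_n-r(\rho_nw_n)/\rho_n$, which is bounded in $L^2(\Omega)$. Since $A^{-1}$ is compact, a subsequence satisfies $h_n\rightharpoonup h$, $w_n\to w$ and $Aw_n\rightharpoonup Aw$ in $L^2(\Omega)$, with $w\in D$. It follows that $Bw=h$ and $\|h\|\le1$. By feasibility, $k_n:=\lambda h_n+w_n$ satisfies (11), and so does its weak limit $k=\lambda h+w$.

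Dividing (9) by $\rho_n^2/2$ and using (13), we find

$$
-\frac2{\rho_n}(\mu,k_n)+\kappa+\int_\Omega\big(1-d''(\bar y)p\big)w^2\,dx\le o(1).\tag{14}
$$

Multiplying by $\rho_n$ and passing to the limit gives $-(\mu,k)\le0$. By (12), $k$ vanishes where $\mu_a+\mu_b>0$, so $(w,h)\in C$. The first term of (14) is nonnegative, again by (12), and therefore

$$
\kappa+\int_\Omega\big(1-d''(\bar y)p\big)w^2\,dx\le0 .
$$

This forces $w\ne0$. Since $\|h\|\le1$, it also gives $Q(w,h)\le0$, a contradiction. $\square$

*Remark 2.* Theorem 3 contains [5, Theorem 5]. There it is assumed that $Q(w,h)\ge\delta\|h\|^2$ on a cone $C_\tau$, for some $\delta,\tau>0$. This cone is defined like $C$, except that $k=0$ is required only where $\mu_a+\mu_b\ge\tau$. Thus $C\subset C_\tau$. Since $B$ is injective, $h\neq0$ for every nonzero $(w,h)\in C$, so $Q>0$ on $C\setminus\{0\}$. The conclusion in [5] is the same growth estimate in an $L^\infty$-neighborhood of $\bar u$, and every $L^2$-neighborhood contains such a neighborhood.

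## 5 An example without multipliers

Assumption (R) is imposed in the text of [5] but is not repeated in the statement of [5, Theorem 3]. The following example shows that it cannot be omitted. For a related example with control constraints, see [13, Remark 5.5].

Let $\beta>0$ be the smallest eigenvalue of $A$. As is well known, it has an eigenfunction $\varphi$ that is positive in $\Omega$. Choose

$$
d(s)=e^s-1,\qquad\lambda=-\frac1{\beta+1},\qquad y_a\equiv0,\qquad y_b\equiv y_d\equiv1 .
$$

Every feasible pair satisfies

$$
0\le(\lambda u+y,\varphi)=\lambda\,(e^y-1-y,\varphi).
$$

Since $\lambda<0$ and $e^s-1-s>0$ for $s\ne0$, the only feasible pair is $(\bar y,\bar u)=(0,0)$, which is therefore optimal. Here $L\varphi=0$, so (R) fails. If (6) and (7) held with some $\mu\in L^2(\Omega)$, elimination of $\mu$ would give $Lp\equiv-\lambda$. This is impossible, because it implies

$$
0=(p,L\varphi)=(Lp,\varphi)=-\lambda\int_\Omega\varphi\,dx>0 .
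$$
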